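# Restarting Nesterov's Method in Quadratic Games: Acceleration and Zipf's Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Nesterov's accelerated gradient flow diverges in a quadratic game whose pseudo-gradient matrix has a non-real eigenvalue. We ask how much acceleration can be recovered by choosing the restart times and changing nothing else. We consider games with condition number $\kappa$ whose pseudo-gradient matrix has its numerical range in a sector of fixed half-angle $\theta\in(0,\pi/2)$. The step size is fixed, and the restart times are predetermined and shared by all players. With a bounded number of distinct epoch lengths, and in particular with periodic restarts, relative error $\varepsilon$ requires worst-case time at least of order $\kappa\log(1/\varepsilon)$. An explicit schedule with power-law epoch lengths needs only order $\kappa^{\pi/(2\pi-2\theta)}\log(1/\varepsilon)$, which is optimal even among all fixed polynomial methods. Conversely, every schedule of optimal order obeys Zipf's law: on scales $1\le s\lesssim\sqrt\kappa$, the number of epochs longer than $s$ is proportional to $s^{-\pi/(\pi-\theta)}$, up to constant factors. An asymptotically exact form of this law is forced if and only if the zeta function of the zeros of $J_1$ does not vanish on the line $\Re z=\pi/(\pi-\theta)$. That condition holds for all but countably many $\theta$. The results cover both the flow and the discrete algorithm, in exact arithmetic.

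## 1 Introduction

Nesterov's accelerated gradient descent (NAGD) [10] and its continuous-time model [17] can be run by the players of a game, each using the derivative of their own cost. Paek [15, 16] solved the resulting flow for quadratic games in terms of Bessel functions and showed that one non-real eigenvalue of the pseudo-gradient matrix causes exponential growth. The standard remedy is to restart the momentum. Ochoa and Poveda [12] and Ochoa, Abdelgalil, and Poveda [11] proved that suitably frequent resets restore stability in classes of strongly monotone problems, including nonlinear ones. In convex minimization, one well-chosen restart period already gives the optimal complexity $\sqrt\kappa\log(1/\varepsilon)$ [13].

This paper asks which restart schedules are fastest in a quadratic game. We measure the departure from a potential game by the half-angle $\theta\in(0,\pi/2)$ of a sector containing the numerical range of the pseudo-gradient matrix. An *epoch* is the run between two restarts. A long epoch makes progress on slow modes but amplifies faster rotating modes exponentially, which suggests that all epochs should be short.

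That conclusion turns out to be wrong. Set $\gamma=\pi/(\pi-\theta)$. For predetermined schedules shared by the players, with a fixed step size, we prove three results.

1. Epochs whose lengths follow Zipf's law reach relative error $\varepsilon$ in time $\mathcal O(\kappa^{\gamma/2}\log(1/\varepsilon))$. A version that does not use $\kappa$ drives the pseudo-gradient to zero at rate $\mathcal O(t^{-2/\gamma})$, with a bounded trajectory (Theorem 1).
2. This dependence on $\kappa$ is optimal. Schedules with a bounded number of distinct lengths gain at most a constant factor over gradient play (Theorem 2).
3. Every schedule of optimal order obeys the same power law up to constant factors. Whether it must obey it asymptotically exactly is decided by the zeros of the Bessel zeta function (Theorem 3).

The best rate of an unrestricted polynomial method on a spectral set is a classical subject [4], brought to games by Azizian et al. [2]. The exponent $\gamma/2$ is the one that theory associates with a corner of half-angle $\theta$, and we do not claim it as new. Our contribution is that ordinary NAGD attains it through restarts alone, and that attaining it forces the distribution of the epoch lengths. For comparison, the recent extension of Nesterov's method by Lee, Ryu, and Yun [7] covers nonlinear operators but uses separate oracles for a potential part and a remainder. Its bound is of order $\kappa$ on the present class.

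The proofs view an epoch as a batch of gradient steps, so that unstable long steps are offset by short ones, as in stepsize hedging [1]. We also borrow from the theory of entire functions with zeros on a ray: Lindelöf's canonical products, Carleman-type integral formulas [8], and Tauberian arguments in the tradition of [19, 20].

Section 2 fixes the model. Section 3 analyzes products of epoch multipliers, and Section 4 states and proves the main theorems. Section 5 gives examples, and Section 6 discusses limitations and open questions.

## 2 Preliminaries

### 2.1 Notation

Fix $\theta\in(0,\pi/2)$ and put

$$\gamma\triangleq\frac{\pi}{\pi-\theta}\in(1,2),\qquad \rho\triangleq\frac\gamma2,\qquad \alpha\triangleq\frac1\rho=2-\frac{2\theta}{\pi}.$$

The letters $c,C$ denote positive constants that depend only on $\theta$ and may change between occurrences. We write $X\asymp Y$ if $cY\le X\le CY$. Norms are Euclidean, or the induced operator norm. The numerical range of a matrix $\mathcal G$ is $\mathcal W(\mathcal G)\triangleq\{v^*\mathcal Gv: v\in\mathbb C^N,\ \|v\|=1\}$.

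Let $\xi_1<\xi_2<\cdots$ be the positive zeros of the Bessel function $J_1$. We use the standard facts [14]

$$\frac{2J_1(z)}{z}=\prod_{m\ge1}\Big(1-\frac{z^2}{\xi_m^2}\Big),\qquad \sum_{m\ge1}\xi_m^{-2}=\frac18,\qquad m\pi<\xi_m<(m+1)\pi. \tag{1}$$

The *Bessel zeta function* is $Z(z)\triangleq\sum_m\xi_m^{-z}$, which is analytic for $\Re z>1$.

### 2.2 Quadratic Games of Bounded Angle

As in [15], each of $N$ players controls one coordinate of $x\in\mathbb R^N$ and has a quadratic form as cost. The players' own partial derivatives form the pseudo-gradient $\mathcal Gx$, where $\mathcal G\in\mathbb R^{N\times N}$.

Given a bound $\Lambda$ on the modulus of the points of $\mathcal W(\mathcal G)$, we use the step size $\cos\theta/\Lambda$ and absorb it into $\mathcal G$. For the flow, this is a choice of time unit. We therefore set $L\triangleq\cos\theta$ and, for $\kappa\in[2,\infty]$, define

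$$\Omega_\kappa\triangleq\Big\{\lambda\in\mathbb C:\ |\Im\lambda|\le\tan\theta\;\Re\lambda,\quad |\lambda|\le L,\quad \Re\lambda\ge\frac L\kappa\cos\theta\Big\}.$$

Let $\mathcal M_\kappa$ be the class of real square matrices, of any size, with $\mathcal W(\mathcal G)\subseteq\Omega_\kappa$. Up to a factor depending on $\theta$, the parameter $\kappa$ bounds the ratio of the Lipschitz constant to the strong monotonicity constant. The class $\mathcal M_\infty$ allows singular matrices. Since $\mathcal G$ has nonnegative diagonal, each cost is convex in its player's action, and the Nash equilibria are the points of $\ker\mathcal G$.

A normal matrix belongs to $\mathcal M_\kappa$ exactly when its eigenvalues lie in the convex set $\Omega_\kappa$. In particular, every $a+ib\in\Omega_\kappa$ is an eigenvalue of the two-player game

$$\begin{bmatrix}a&b\\-b&a\end{bmatrix}\in\mathcal M_\kappa. \tag{2}$$

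### 2.3 Restarted NAGD

An epoch of length $\ell$ starts from rest at a point $x_0$. We treat two models together. The *flow* runs

$$\ddot x(t)+\frac3t\dot x(t)+\mathcal Gx(t)=0,\qquad x(0)=x_0,\quad \dot x(0)=0, \tag{3}$$

until time $\ell>0$. The *algorithm* sets $y_0=x_0$ and performs an integer number $\ell$ of steps

$$x_k=y_{k-1}-\mathcal Gy_{k-1},\qquad y_k=x_k+\frac{k-1}{k+2}(x_k-x_{k-1}). \tag{4}$$

A restart keeps the position, and resets the momentum and the clock to zero.

In either model an epoch maps $x_0$ to $\Phi_\ell(\mathcal G)x_0$, where $\Phi_\ell$ is entire and $\Phi_\ell(0)=1$. For the flow, the power series solution of (3) gives $\Phi_\ell(\lambda)=2J_1(\ell\sqrt\lambda)/(\ell\sqrt\lambda)$, as in [15, 17].

A *schedule* is a finite list of epoch lengths $\ell_j$, chosen in advance. Its duration, multiplier, and counting function are

$$T\triangleq\sum_j\ell_j,\qquad F(\lambda)\triangleq\prod_j\Phi_{\ell_j}(\lambda),\qquad \mathcal N(s)\triangleq\#\{j:\ell_j>s\}.$$

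For the algorithm, $T$ is the number of pseudo-gradient evaluations.

**Definition 1** (Accuracy and optimality). *Let $2\le\kappa<\infty$, $0<\varepsilon\le1/2$, and $A\ge1$. A schedule is* $(\kappa,\varepsilon)$-accurate *if $\|F(\mathcal G)\|\le\varepsilon$ for all $\mathcal G\in\mathcal M_\kappa$. It is* $A$-optimal *for $(\kappa,\varepsilon)$ if, in addition, $T\le A\kappa^\rho\log(1/\varepsilon)$.*

### 2.4 Two Classical Theorems

The Crouzeix–Palencia theorem [3] states that, for every square matrix $\mathcal G$ and every entire function $f$,

$$\|f(\mathcal G)\|\le(1+\sqrt2)\max_{\mathcal W(\mathcal G)}|f|. \tag{5}$$

We use Wiener's Tauberian theorem [20] in the following form. Suppose $K\in L^1(\mathbb R)$ has a nowhere vanishing Fourier transform. If $\varphi\in L^\infty(\mathbb R)$ satisfies $\int K(v-y)\varphi(v)\,dv=0$ for all $y$, then $\varphi=0$ almost everywhere.

## 3 Product-Based Analysis of Restart Schedules

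Every epoch multiplier has only positive zeros. This reduces the analysis of a schedule to sums of one scalar function.

### 3.1 A Single Epoch: Factorization

**Lemma 1** (Epochs as batches of gradient steps). *In both models, $\Phi_\ell(\lambda)=\prod_{m\ge1}(1-a_m(\ell)\lambda)$ with $a_m(\ell)\ge0$, and*

$$a_m(\ell)\ge\frac{\ell^2}{\xi_m^2}\quad(m\le\lceil\ell\rceil),\qquad \sum_{m\ge1}\Big|a_m(\ell)-\frac{\ell^2}{\xi_m^2}\Big|\le\frac32\,\ell. \tag{6}$$

*Proof.* For the flow, (1) gives $a_m(\ell)=\ell^2/\xi_m^2$.

For the algorithm, write $\ell=k$ and $w^2=1-\lambda$. By (4), $\Phi_1=w^2$ and

$$(k+2)\Phi_{k+1}=w^2\big[(2k+1)\Phi_k-(k-1)\Phi_{k-1}\big].$$

The Legendre polynomials satisfy $kP'_{k+1}=(2k+1)wP_k'-(k+1)P'_{k-1}$ and $P_k'(1)=k(k+1)/2$. Induction gives

$$\Phi_k(\lambda)=w^{k+1}P_k'(w)/P_k'(1),$$

a representation due to Kindermann [6]. Let $\vartheta_1<\vartheta_2<\cdots$ be the $\lfloor(k-1)/2\rfloor$ zeros of $P_k'(\cos\vartheta)$ in $(0,\pi/2)$. The factorization holds with $a_m=\csc^2\vartheta_m$ for these indices, $a_m=1$ for the remaining $m\le k$, and $a_m=0$ for $m>k$.

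The functions $\sin^{3/2}\vartheta\,P_k'(\cos\vartheta)$ and $\sqrt\vartheta\,J_1(k\vartheta)$ solve $y''+qy=0$ with, respectively,

$$q=\Big(k+\frac12\Big)^2-\frac{3}{4\sin^2\vartheta}\qquad\text{and}\qquad q=k^2-\frac{3}{4\vartheta^2};$$

see [18, §§1.8 and 4.7]. On $(0,\pi/2]$ the first coefficient is larger, because $\csc^2\vartheta\le1+\vartheta^{-2}$. The Wronskian of the two functions tends to zero at the origin, so Sturm comparison applies with the origin counted as a zero. If $\xi_m/k\le\pi/2$, it gives $\vartheta_m<\xi_m/k$, and hence $a_m>k^2/\xi_m^2$. For every other $m\le k$, we have $k^2/\xi_m^2<1\le a_m$.

Finally, $P_k''(1)/P_k'(1)=(k-1)(k+2)/4$ yields $\sum_ma_m=-\Phi_k'(0)=(k^2+5k+2)/8$. By (1) and the inequalities just proved,

$$\sum_m\Big|a_m-\frac{k^2}{\xi_m^2}\Big|=\frac{5k+2}{8}+2\sum_{m>k}\frac{k^2}{\xi_m^2}\le\frac{7k}8+\frac{2k}{\pi^2}\le\frac32k.\qquad\square$$

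For $a\ge0$ and fixed $|\lambda|$, the modulus $|1-a\lambda|$ is nondecreasing in $|\arg\lambda|$. It therefore suffices to bound multipliers on the ray $\lambda=re^{i\theta}$. Define

$$h(r)\triangleq\log|1-re^{i\theta}|=\tfrac12\log(1-2r\cos\theta+r^2),\qquad \psi(y)\triangleq\sum_mh(y/\xi_m^2).$$

The function $h$ decreases from $0$ to $\log\sin\theta$ on $[0,\cos\theta]$ and then increases, crossing zero at $2\cos\theta$. Also $|h'|\le1/(2\sin\theta)$, so

$$|\psi(y)|\le\frac{y}{16\sin\theta}. \tag{7}$$

Suppose $0\le\sigma\le\ell\le\sigma+1$. Then (1) and (6) give $\sum_m|a_m(\ell)-\sigma^2/\xi_m^2|\le\frac32\ell+\frac14\ell\le2\ell$. Consequently,

$$\Big|\log|\Phi_\ell(re^{i\theta})|-\psi(\sigma^2r)\Big|\le\frac{\ell r}{\sin\theta}. \tag{8}$$

For $0\le r\le L$, we have $h(r)\le-\frac12r\cos\theta$. Hence, in both models,

$$\log|\Phi_1(re^{i\theta})|\le-\frac{r\cos\theta}{16}\qquad(0\le r\le L), \tag{9}$$

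and an unfinished unit epoch of the flow has a multiplier of modulus at most one in this range.

### 3.2 The Critical Exponent

For $0<\Re z<1$ and $|\arg\zeta|<\pi$, the beta integral gives $\int_0^\infty\log(1+\zeta r)r^{-z-1}dr=\pi\zeta^z/(z\sin\pi z)$. Averaging over $\zeta=e^{\pm i(\pi-\theta)}$, we obtain

$$M(z)\triangleq\int_0^\infty h(r)\,r^{-z-1}dr=\frac{\pi\cos\big((\pi-\theta)z\big)}{z\sin\pi z}. \tag{10}$$

The only zero of $M$ in this strip is $z=\rho$. At this exponent, the contraction from short steps exactly cancels the expansion from long ones. The next lemma shows that omitting a few of the longest steps leaves a net contraction.

**Lemma 2** (Truncated canonical products). *Let $j_0\triangleq\lceil\csc^2\theta\rceil$ and $g_k(w)\triangleq\sum_{j>k}h(wj^{-\alpha})$. Then $g_k(w)<0$ for all integers $k\ge j_0$ and all $w>0$. Moreover, $g_{j_0}(w)\le-c\min\{w,1\}$.*

*Proof.* Put $f(x)=h(x^{-\alpha})$ and $\delta=w^{-\rho}$, so that $g_k(w)=\sum_{j>k}f(j\delta)$. By (10), $\int_0^\infty f=\rho M(\rho)=0$. The function $f$ decreases from $+\infty$ to $\log\sin\theta$ and then increases to $0$. Its only zero is $x_*=(2\cos\theta)^{-\rho}$.

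If $k\delta>x_*$, every term of $g_k(w)$ is negative. Suppose that $k\delta\le x_*$. The value $f(j\delta)$ exceeds the mean of $f$ on $[(j-1)\delta,j\delta]$ by at most the upward variation of $f$ on that interval. The total upward variation is $\log\csc\theta$, so

$$g_k(w)\le-\frac1\delta\int_0^{k\delta}f+\log\csc\theta\le-k\int_0^1f(vx_*)\,dv+\frac12\cot^2\theta.$$

The second step uses that $f$ decreases on $(0,x_*)$. For $0<v<1$, the inequality $\alpha>1$ and concavity of the logarithm give

$$f(vx_*)\ge h\Big(\frac{2\cos\theta}{v}\Big)=\frac12\log\Big(1+\cos^2\theta\,\frac{4(1-v)}{v^2}\Big)\ge\cos^2\theta\,\log\frac{2-v}{v}.$$

The last logarithm has integral $2\log2>1$ over $(0,1)$. Since $k\ge\csc^2\theta$, we conclude that $g_k(w)\le-\frac12\cot^2\theta$.

Thus $g_{j_0}$ is continuous, negative, and bounded away from zero for large $w$. As $w\to0$, the ratio $g_{j_0}(w)/w$ tends to $-\cos\theta\sum_{j>j_0}j^{-\alpha}<0$. The last claim follows. $\square$

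### 3.3 Zipf Blocks: Contraction

Fix an integer $B$ such that

$$(B-1)\sin\theta\cos\theta\ge16\Big(1+\frac\pi\theta\Big)+\frac1{\alpha-1}. \tag{11}$$

**Definition 2** (Zipf block). *For an integer $n>j_0$, the block $\mathcal Z_n$ consists of epochs of lengths*

$$\ell_j=\Big\lceil(n/j)^{1-\theta/\pi}\Big\rceil,\qquad j=Bn,\ Bn-1,\ \dots,\ j_0+1,$$

*run in this order, from shortest to longest.*

**Proposition 1** (Contraction by a block). *The block $\mathcal Z_n$ has duration at most $(B+\pi/\theta)n$. For $\lambda\in\Omega_\infty$, the multiplier from the start of the block to any time within it has modulus at most one. The multiplier of the whole block satisfies*

$$|F(\lambda)|\le\exp\big(-c\min\{y,\sqrt y\}\big),\qquad y=n^\alpha|\lambda|. \tag{12}$$

*Proof.* Put $\sigma_j=(n/j)^{\alpha/2}$, so that $\ell_j=\lceil\sigma_j\rceil$. Comparison with integrals gives

$$\sum_{j\le n}\ell_j\le\Big(1+\frac\pi\theta\Big)n,\qquad \sum_{j>n}\sigma_j^2\le\frac n{\alpha-1}, \tag{13}$$

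where the second sum runs to infinity. The $(B-1)n$ epochs with $j>n$ have length one, which proves the bound on the duration.

Let $\lambda=re^{i\theta}$ with $0<r\le L$. During these initial unit epochs, the modulus is at most one by (9) and the sentence following it. Now consider clock time $t\in[0,\ell_k]$ in an epoch with $j_0<k\le n$, and put $\sigma=\min\{t,\sigma_k\}$.

Apply (9) to the initial unit epochs and (8) to the others. Then add and subtract the terms $\psi(\sigma_j^2r)$ for all $j>n$, using (7). By (13), the logarithm of the modulus is at most

$$\psi(\sigma^2r)+\sum_{j>k}\psi(\sigma_j^2r)+nr\left[\frac{1+\pi/\theta}{\sin\theta}+\frac1{16(\alpha-1)\sin\theta}-\frac{(B-1)\cos\theta}{16}\right].$$

The bracket is nonpositive by (11). With $w_m=n^\alpha r/\xi_m^2$, the other terms equal

$$\sum_m\Big[h(\sigma^2r/\xi_m^2)+g_k(w_m)\Big]. \tag{14}$$

The shape of $h$ implies $h(x')\le\max\{0,h(x)\}$ for $0\le x'\le x$. Hence the $m$-th summand is at most $\max\{g_k(w_m),g_{k-1}(w_m)\}$, which is negative by Lemma 2.

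At the end of the block, (14) equals $\sum_mg_{j_0}(w_m)$. By Lemma 2 and (1), this is at most $-c\sum_m\min\{y/\xi_m^2,1\}\le-c\min\{y,\sqrt y\}$. $\square$

### 3.4 Arbitrary Schedules: Balance Across Scales

For any nonempty schedule, define

$$u(r)\triangleq\log|F(re^{i\theta})|,\qquad V(s)\triangleq-\int_0^{s^{-2}}u(r)\,r^{-\rho-1}dr,\qquad Q(s)\triangleq\sum_j\ell_j\min\{\ell_j,s\}.$$

The function $V$ measures the contraction achieved on slow modes, while $Q$ records the distribution of epoch lengths. Put $s_0\triangleq L^{-1/2}$ and $s_1\triangleq s_0\sqrt{\kappa/2}$.

**Proposition 2** (Balance across scales).

*(i) For every nonempty schedule and every $s\ge1$, we have $V(s)\asymp s^{\gamma-2}Q(s)$.*

*(ii) If the schedule is $(\kappa,\varepsilon)$-accurate, then $V$ is nonincreasing on $[s_0,s_1]$, and on that interval*

$$c\,s_1^\gamma\log(1/\varepsilon)\le V(s)\le C\,s_0^{\gamma-1}T. \tag{15}$$

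*Proof.* (i) Since $M(\rho)=0$, we may define

$$H(x)\triangleq-\int_0^xh(r)r^{-\rho-1}dr=\int_x^\infty h(r)r^{-\rho-1}dr.$$

The first expression is positive for $0<x\le2\cos\theta$, and the second for $x\ge2\cos\theta$. Their asymptotics at $0$ and $\infty$ then give $H(x)\asymp x^{-\rho}\log(1+x)$. Termwise integration is justified by $|h(r)|\le Cr$, and yields

$$V(s)=\sum_{j,m}a_m(\ell_j)^\rho\,H\big(a_m(\ell_j)/s^2\big)\asymp s^\gamma\sum_{j,m}\log\big(1+a_m(\ell_j)/s^2\big). \tag{16}$$

By (1),

$$\sum_m\log(1+x^2/\xi_m^2)\asymp\min\{x^2,x\}\qquad(x>0), \tag{17}$$

and the terms with $m\le\lceil x\rceil$ already give the lower bound. Take $x=\ell/s\le\ell$. By the first part of (6), the lower bound survives when $\ell^2/\xi_m^2$ is replaced by $a_m(\ell)$. For the flow, nothing changes under this replacement. For the algorithm, the sum increases by at most $\frac32\ell/s^2\le\frac32\min\{x^2,x\}$, since $\ell,s\ge1$. Summing over epochs proves (i).

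(ii) Testing accuracy on the games (2) gives $u(r)\le\log\varepsilon<0$ for $L/\kappa\le r\le L$. Thus $V$ is nonincreasing on $[s_0,\sqrt2s_1]$. Since $V(\sqrt2s_1)>0$ by (i),

$$V(s_1)\ge\log(1/\varepsilon)\int_{s_1^{-2}/2}^{s_1^{-2}}r^{-\rho-1}dr=c\,s_1^\gamma\log(1/\varepsilon).$$

The upper bound follows from (i) and $Q(s_0)\le s_0T$. $\square$

## 4 Main Results

All statements about schedules in this section hold for both the flow (3) and the algorithm (4), with the normalization of Section 2.2.

**Theorem 1** (Acceleration by restarts).

*(a) **Known condition number.** Let $2\le\kappa<\infty$ and $0<\varepsilon\le1/2$. Repeating $\mathcal Z_n$ with $n=j_0+\lceil\kappa^\rho\rceil$ gives a $(\kappa,\varepsilon)$-accurate schedule of duration*

$$T\le C\,\kappa^{\pi/(2\pi-2\theta)}\log(1/\varepsilon).$$

*(b) **Unknown condition number.** Run the blocks $\mathcal Z_n$ for $n=2j_0,4j_0,8j_0,\dots$ in succession. Let $\mathcal G\in\mathcal M_\infty$, let $x(t)$ be the position after total time $t>0$, and let $x^\star$ be the Nash equilibrium nearest to $x_0$. Then*

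$$\|x(t)-x^\star\|\le(1+\sqrt2)\|x_0-x^\star\|,\qquad \|\mathcal Gx(t)\|\le\frac{C\,\|x_0-x^\star\|}{t^{\,2-2\theta/\pi}},$$

*and $x(t)\to x^\star$.*

*Proof. Part (a).* On $\Omega_\kappa$ we have $|\lambda|\ge L^2/\kappa$, so $n^\alpha|\lambda|\ge L^2$. By (12), each block has a multiplier of modulus at most $e^{-c}$ there. Apply (5) once, to the product of $\mathcal O(\log(1/\varepsilon))$ blocks. Each block has duration at most $C\kappa^\rho$.

*Part (b).* Let $F_t$ be the multiplier at time $t$. Since $F_t(0)=1$, we have $x(t)-x^\star=F_t(\mathcal G)(x_0-x^\star)$. Proposition 1 gives $|F_t|\le1$ on $\Omega_\infty$, and (5) gives the first estimate.

If the last completed block is $\mathcal Z_n$, then $t\le4(B+\pi/\theta)n$. By (12),

$$\max_{\Omega_\infty}|\lambda F_t(\lambda)|\le n^{-\alpha}\sup_{y>0}y\,e^{-c\min\{y,\sqrt y\}}\le Ct^{-\alpha}.$$

During the first block the bound $Ct^{-\alpha}$ also holds, because $t\le C$. Now (5) gives the second estimate.

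Since $\mathcal G+\mathcal G^\top$ is positive semidefinite, $\ker\mathcal G=\ker\mathcal G^\top$. Hence $(\ker\mathcal G)^\perp$ is invariant under $\mathcal G$, and $\mathcal G$ is invertible on it. The vector $x(t)-x^\star$ lies in this subspace, so $\mathcal Gx(t)\to0$ implies $x(t)\to x^\star$. $\square$

**Theorem 2** (Lower bounds). *Consider a $(\kappa,\varepsilon)$-accurate schedule of duration $T$.*

*(a) **Optimality of the exponent.** We have $T\ge c\,\kappa^\rho\log(1/\varepsilon)$. The same lower bound holds for the degree of any polynomial $p$ with $p(0)=1$ and $\|p(\mathcal G)\|\le\varepsilon$ on $\mathcal M_\kappa$.*

*(b) **Few epoch lengths.** If the schedule uses at most $d$ distinct lengths, then*

$$T\ge C^{-d}\,\kappa\log(1/\varepsilon).$$

*In particular, periodic restarts need time at least of order $\kappa\log(1/\varepsilon)$, however the period is chosen.*

*Proof. Part (a).* The claim for schedules follows from (15). For polynomials, we use the classical Bernstein–Walsh argument with the function

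$$\omega(w)=\frac L\kappa-\frac L8\,w\,(1-1/w)^\alpha,\qquad|w|\ge1.$$

For $w=e^{i\phi}$ with $0<\phi<2\pi$, the number $-w(1-1/w)^\alpha$ has modulus at most $4$ and argument $-\theta(\pi-\phi)/\pi$. So $\omega$ maps the unit circle into $\Omega_\kappa$, where $|p|\le\varepsilon$ by (2).

Since $e^y(1-e^{-y})^\alpha\ge(2\sinh(y/2))^\alpha\ge y^\alpha$, the function $\omega$ vanishes at some $e^y$ with $0<y\le(8/\kappa)^\rho$. The function $w^{-\deg p}p(\omega(w))$ is analytic in $|w|>1$, including at infinity, and continuous up to the circle. The maximum principle gives $e^{-y\deg p}\le\varepsilon$, as required.

*Part (b).* By Proposition 2, $Q(bs)\le Cb^{2-\gamma}Q(s)$ whenever $b\ge1$ and $s,bs\in[s_0,s_1]$. Because $\gamma>1$, we can fix $b\ge2$, depending only on $\theta$, such that $Q(bs)\le\frac b2Q(s)$ for all such $s$.

The epoch lengths cut $[s_0,s_1]$ into at most $d+1$ intervals $[s',s'']$. On each, $Q(s)=q_0+q_1s$ with $q_0,q_1\ge0$. If $s''\le bs'$, then $Q(s'')\le bQ(s')$. Otherwise,

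$$Q(s'')\le\frac b2\Big(q_0+\frac{q_1s''}b\Big)\le\frac b2Q(s')+\frac12Q(s''),$$

which gives the same inequality. Combining the intervals and using Proposition 2 once more,

$$c\,s_1^2\log(1/\varepsilon)\le Q(s_1)\le b^{d+1}Q(s_0)\le b^{d+1}s_0T. \tag{18}$$

Since $s_1^2=s_0^2\kappa/2$, the claim follows. A periodic schedule stopped at an arbitrary time has $d\le2$. $\square$

We now describe the schedules that attain the optimal order. Call $\theta$ *regular* if $Z(\gamma+i\tau)\ne0$ for every real $\tau$. The analytic function $Z$ has at most countably many zeros, so all but countably many angles are regular.

**Theorem 3** (Zipf's law is forced).

*(a) **Up to constants, at every angle.** For each $A\ge1$ there is $C_A$, depending only on $A$ and $\theta$, such that every schedule that is $A$-optimal for $(\kappa,\varepsilon)$ satisfies*

$$C_A^{-1}\,T s^{-\gamma}\le\mathcal N(s)\le C_A\,T s^{-\gamma}\qquad\text{for }1\le s\le\sqrt\kappa/C_A.$$

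*(b) **Asymptotically exactly, at regular angles.** Suppose $\theta$ is regular. For all $A\ge1$, $b>1$, and $\eta>0$ there is $D$, independent of $\kappa$ and $\varepsilon$, such that every schedule that is $A$-optimal for $(\kappa,\varepsilon)$ satisfies*

$$\big|\mathcal N(bs)-b^{-\gamma}\mathcal N(s)\big|<\eta\,\mathcal N(s) \tag{19}$$

*for all $s\in[1,\sqrt\kappa]$ outside a set of logarithmic measure $\int ds/s$ at most $D$.*

*(c) **Converse.** If $\theta$ is not regular, the conclusion of (b) is false.*

*Proof. Part (a).* Proposition 2 and $A$-optimality give

$$(c/A)\,Ts^{2-\gamma}\le Q(s)\le C\,Ts^{2-\gamma}\qquad(s_0\le s\le s_1). \tag{20}$$

The upper bound on $\mathcal N$ in this range follows from $s^2\mathcal N(s)\le Q(s)$.

For the lower bound, let $b>1$ and $s,b^2s\in[s_0,s_1]$. Split the sum $Q(bs)$ according to whether $\ell_j\le s$, $\ell_j>b^2s$, or neither. This gives

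$$Q(bs)\le Q(s)+b^{-1}Q(b^2s)+b^3s^2\mathcal N(s).$$

By (20),

$$b^3s^\gamma\mathcal N(s)/T\ge(c/A)b^{2-\gamma}-C-Cb^{3-2\gamma}.$$

Since $1<\gamma<2$, the right side is at least one for a sufficiently large $b=b(A,\theta)$. This proves the lower bound on $[s_0,s_1/b^2]$. Take $C_A\ge\sqrt2b^2$, so that this interval is nonempty whenever the asserted range is. On $[1,s_0]$, use $\mathcal N(s_0)\le\mathcal N(s)\le T$ and enlarge $C_A$.

*Part (b).* We first write $V$ as a convolution. Define

$$\nu\triangleq\frac1T\sum_j\ell_j^\gamma\,\delta_{\log\ell_j},\qquad K(v)\triangleq\sum_m\xi_m^{-\gamma}H(e^{2v}/\xi_m^2),\qquad E(t)\triangleq\frac{V(e^t)}T,$$

where $\delta_v$ is the unit mass at $v$. The kernel $K$ is continuous, and (17) gives

$$K(v)\asymp\min\{e^{(2-\gamma)v},e^{(1-\gamma)v}\}. \tag{21}$$

By (16),

$$E(t)=\int K(v-t)\,d\nu(v)+\mathcal O(e^{-(2-\gamma)t}). \tag{22}$$

For the flow there is no error term. For the algorithm, (8) with $\sigma=\ell$ shows that $u(r)$ differs from its flow counterpart by at most $Tr/\sin\theta$, and integration gives the stated error.

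The Fourier transform of $K$ is

$$\int K(v)e^{-i\tau v}dv=\frac12Z(\gamma+i\tau)\int_0^\infty H(x)\,x^{-i\tau/2}\frac{dx}x.$$

The last integral is positive for $\tau=0$. For $\tau\ne0$, integration by parts shows that it equals $-2M(\rho+i\tau/2)/(i\tau)$, which is nonzero by (10). As $\theta$ is regular, the transform never vanishes.

Next, let $I=[\log s_0,\log s_1]$. On $I$, the function $E$ is nonincreasing, with values in $[c/A,C]$. For an integer $p\ge1$, call $t$ *$p$-flat* if $[t-p,t+p]\subseteq I$ and $E(t-p)-E(t+p)\le1/p$. The integral of this difference over all $t$ with $[t-p,t+p]\subseteq I$ is at most $Cp$. By Markov's inequality, the points of $[0,\frac12\log\kappa]$ that are not $p$-flat have measure at most $Cp^2$. It thus suffices to find $p=p(A,b,\eta,\theta)$ such that (19) holds at $s=e^t$ whenever $t$ is $p$-flat.

Suppose there is no such $p$. For each $p$, choose an $A$-optimal schedule and a $p$-flat point $t_p$ at which (19) fails. Let $\nu_p$ be the measure of that schedule, translated by $-t_p$. By (22),

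$$\int K(v-y)\,d\nu_p(v)\le C\qquad(|y|\le p). \tag{23}$$

In particular, $\nu_p([y,y+1])\le C$ for $|y|\le p$. Along a subsequence, $\nu_p$ converges vaguely to a measure $\nu_\infty$ with uniformly bounded mass on unit intervals, and the values $E(t_p)$ converge to some $E_\infty>0$.

We must also control the tails. For $|y|\le R\le p$, apply (23) at $\pm R$ and use (21) to get

$$\int_{|v|>R}K(v-y)\,d\nu_p(v)\le Ce^{-(\gamma-1)(R-y)}+Ce^{-(2-\gamma)(R+y)}. \tag{24}$$

Since $t_p\ge p$, the error term in (22) tends to zero. Flatness and (24) now give

$$\int K(v-y)\,d\nu_\infty(v)=E_\infty\qquad\text{for all }y\in\mathbb R.$$

Put $\beta=E_\infty/\int K>0$. The convolution of $\nu_\infty-\beta\,dv$ with any continuous compactly supported function is bounded, and is annihilated by every translate of $K$. It vanishes by Wiener's theorem. Therefore $\nu_\infty=\beta\,dv$.

For fixed $a\ge1$, the chosen schedules consequently satisfy

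$$\frac{e^{\gamma t_p}\mathcal N(ae^{t_p})}{T}=\int_{v>\log a}e^{-\gamma v}d\nu_p(v)\longrightarrow\frac{\beta a^{-\gamma}}\gamma.$$

Here (24) controls the tail, because $e^{-\gamma v}\le CK(v)$ for $v\ge0$. Taking $a=1$ and $a=b$ contradicts the failure of (19).

*Part (c).* Suppose $Z(\gamma+i\tau)=0$. We may take $\tau>0$, and we regard $\tau$ as fixed by $\theta$. Consider the nonnegative density

$$q(\sigma)=\sigma^{-\gamma-1}\big(1+\cos(\tau\log\sigma)\big).$$

Its tail is

$$\int_s^\infty q=s^{-\gamma}\chi(s),\qquad \chi(s)=\frac1\gamma+\Re\frac{s^{i\tau}}{\gamma-i\tau}\ge c.$$

For $1<\Re z<2$, termwise integration gives

$$\int_0^\infty\psi(\sigma^2r)\,\sigma^{-z-1}d\sigma=\tfrac12r^{z/2}Z(z)M(z/2).$$

This vanishes at $z=\gamma$ and at $z=\gamma\pm i\tau$. Hence $\int_0^\infty\psi(\sigma^2r)q(\sigma)\,d\sigma=0$ for every $r>0$.

Since $J_1$ grows exponentially on non-real rays [14], there is $y_0\ge1$ with $\psi\ge1$ on $[y_0,\infty)$. Put $S=\lceil\sqrt{y_0\kappa}/L\rceil$, and let $L^2/\kappa\le r\le L$. The part of the last integral over $(S,\infty)$ is at least $cS^{-\gamma}$. By (7), the part over $(0,1)$ has modulus at most $Cr$. Using (8) and $\int_1^\infty\sigma q(\sigma)\,d\sigma<\infty$, we obtain

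$$\int_1^S\log|\Phi_{\lceil\sigma\rceil}(re^{i\theta})|\,q(\sigma)\,d\sigma\le-cS^{-\gamma}+Cr.$$

Form a schedule with $\lfloor n\int_{k-1}^kq\rfloor$ epochs of length $k$ for each $k=2,\dots,S$, together with $B'n$ unit epochs. By (9), an integer $B'$ depending only on $\theta$ cancels the term $Cr$. Thus $T\le Cn$ and

$$u(r)\le-cnS^{-\gamma}+\mathcal O_\kappa(1)\qquad(L^2/\kappa\le r\le L),$$

where the last term is independent of $n$. For large $n$, (5) shows that the schedule is $(\kappa,\varepsilon)$-accurate with $\varepsilon=\exp(-cnS^{-\gamma}/2)$. Since $S^\gamma\asymp\kappa^\rho$, it is $A$-optimal with $A$ independent of $\kappa$.

As $n\to\infty$, uniformly for $1\le s\le S$,

$$\frac{s^\gamma\mathcal N(s)}n\longrightarrow s^\gamma\int_{\lfloor s\rfloor}^Sq=\chi(s)+\mathcal O\big(1/s+(s/S)^\gamma\big).$$

Take $b=e^{\pi/\tau}$. Then $\chi(s)-\chi(bs)\ge1/|\gamma-i\tau|$ on one third of each period in $\log s$. For a fixed small $\eta$ and large $n$, (19) therefore fails on a set of logarithmic measure at least $\frac16\log\kappa-C$. This is unbounded in $\kappa$. $\square$

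Variable restart schemes often use lengths that are powers of two [5, 9]. Theorem 3 rules these out as optimal schedules at regular angles.

**Corollary 3.1.** *Let $\theta$ be regular and $A\ge1$. For all sufficiently large $\kappa$ and every $0<\varepsilon\le1/2$, no schedule whose epoch lengths are all powers of two is $A$-optimal for $(\kappa,\varepsilon)$.*

*Proof.* Such a schedule has $\mathcal N(\sqrt2s)=\mathcal N(s)$ on half of each dyadic interval, in logarithmic measure. This contradicts Theorem 3(b) with $b=\sqrt2$ and $\eta<1-2^{-\rho}$. $\square$

### 4.1 Remarks on the Hypotheses

A smaller step size does not help periodic restarts. It amounts to taking $L<\cos\theta$ in the definition of $\Omega_\kappa$. The constants in Proposition 2 and in (18) do not depend on $L$, and (18) gives $T\ge C^{-d}L^{-1/2}\kappa\log(1/\varepsilon)$.

Every angle sufficiently close to $\pi/2$ is regular. Indeed, $\xi_1<4$ and (1) give $\xi_1^{-2}>\sum_{m\ge2}\xi_m^{-2}$. By continuity, the first term of $Z(\gamma+i\tau)$ dominates the rest when $\gamma$ is near $2$. We have not determined whether any non-regular angle exists.

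## 5 Illustrations

The values below come from the formulas above; no simulations are reported. The first row is the angle of the game with eigenvalues $6\pm1.5i$, which diverges without restarts in [15, Figure 5]. Times are worst-case orders, with the factor $\log(1/\varepsilon)$ omitted.

| $\theta$ | Periodic restarts | Zipf restarts | Decay of $\lVert\mathcal Gx(t)\rVert$ | Forced order of $\mathcal N(s)/T$ |
|---|---|---|---|---|
| $\arctan(1/4)$ | $\kappa$ | $\kappa^{0.542\ldots}$ | $t^{-1.844\ldots}$ | $s^{-1.084\ldots}$ |
| $\pi/4$ | $\kappa$ | $\kappa^{2/3}$ | $t^{-3/2}$ | $s^{-4/3}$ |
| $\pi/3$ | $\kappa$ | $\kappa^{3/4}$ | $t^{-4/3}$ | $s^{-3/2}$ |

For $\theta=\pi/3$, we have $j_0=2$ and may take $B=156$. The block $\mathcal Z_{3000}$ ends with epochs of lengths $63$, $72$, $83$, and $100$. It contains $21$ epochs longer than $25$, and $372$ longer than $4$. We have not optimized $B$, so the gain over gradient play should be read as asymptotic in $\kappa$.

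## 6 Discussion and Conclusion

For quadratic games of fixed angle $\theta\in(0,\pi/2)$, predetermined restarts make NAGD as fast, up to a constant, as any fixed polynomial method. They do so only when the epoch lengths follow a power law whose exponent is set by $\theta$.

**Comparison with potential games.** When $\theta=0$, no epoch amplifies any mode, and one restart period is optimal. At any positive angle, each epoch amplifies modes that shorter epochs must damp, and those epochs amplify faster modes in turn. Proposition 2 expresses this dependence between scales. By Theorem 2(b), any improvement over gradient play by a power of $\kappa$ requires at least of order $\log\kappa$ distinct lengths.

**Sensitivity to errors.** Proposition 1 bounds the multiplier measured from the start of a block. The instability found in [15] remains present within each long epoch. An error introduced just before such an epoch can be amplified exponentially in its length. Our guarantees therefore assume exact pseudo-gradients and exact arithmetic.

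**Extensions.** The lower bounds do not cover restart rules that react to the trajectory, resets to a positive clock time, or separate restart times for different players. The upper bounds use linearity of the pseudo-gradient, which makes the epoch maps commute. We do not know whether restarts alone can accelerate NAGD in nonlinear games of bounded angle.
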